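\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bn}{\boldsymbol{n}}
\allowdisplaybreaks

\begin{document}
\title{Matrix Concentration Inequalities for the Entire Spectrum\\ in Random Sensor Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sums of independent, identically distributed, positive semi-definite $d\times d$ matrices, each dominated by a fixed multiple of its mean. Such sums describe the information that a Kalman filter receives from sensors sampled with replacement. Calle and Bopardikar bound the probability that the sum violates a one-sided semi-definite bound. We control the number of eigenvalues that violate it. For summands of rank at most $m$, this number divided by $m$ obeys the Chernoff bound of $d/m$ independent trials, whose parameter $q$ is the scalar Chernoff bound. The case of one violation implies their theorem. For $k$ violations, the first-moment bound $dq/k$ is replaced by $(edq/k)^{k/m}$, and the dependence on $m$ is optimal. For rank-one summands we also prove an exact comparison: throwing balls into bins maximizes the expectation of every smooth, symmetric, convex function of the normalized spectrum that satisfies a pairwise fourth-order condition. Both results yield guarantees for the steady-state error covariance of the filter.
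\end{abstract}

\begin{keywords}
Concentration inequalities, Golden--Thompson inequality, Kalman filtering, Sensor selection
\end{keywords}

\section{Introduction}

When sensors are drawn at random and with replacement, the information matrix of a Kalman filter is a sum of independent and identically distributed (i.i.d.), positive semi-definite (p.s.d.) matrices. Calle and Bopardikar \cite{CB23} used this fact to turn matrix concentration inequalities (CIs) into bounds on the estimation error covariance. In \cite{CB24} they refined the underlying CI. It asserts that, with enough sensors, the sum is close to its mean in every direction.

A CI of this kind does not describe how the approximation fails. It does not distinguish one poorly measured direction from hundreds, and it is void when the number of sensors is too small to serve all directions. Criteria such as the mean squared error or the volume of the confidence ellipsoid depend on exactly this distinction. They call for information on the joint law of the eigenvalues.

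The benchmark for the extreme eigenvalues is the inequality of Ahlswede and Winter (AW) \cite[Thm.~19]{AW}; see also \cite{Tropp12}. It bounds the failure probability by $dq$, where $d$ is the dimension and $q$ is the scalar Chernoff bound. Its proof bounds the mean number of violating eigenvalues by $dq$, so $k$ violations have probability at most $dq/k$. Gittens and Tropp \cite{GT} treat interior eigenvalues, but under the present hypotheses alone their exponent does not grow with $k$. For rank-one summands, one can obtain such growth by applying Talagrand's inequality \cite{Bousquet} to the sum of $k$ extreme eigenvalues, at the cost of constant factors in the exponent.

More recent work compares an independent sum with a Gaussian matrix, up to error terms \cite{BvH,Tropp26}, or shows that a signed sum has small norm with at least an exponentially small probability \cite{AS}. Closest to our work is the extension of the Golden--Thompson inequality, by Kumar and Meka \cite[Thm.~9]{KM}, to $\tr f$ for all $f$ with convex second derivative. Applied to one summand at a time, it controls the \emph{mean} of a linear statistic $\sum_j f(\lambda_j)$. Our results concern nonlinear functions of all the eigenvalues, and hence the fluctuations of such statistics.

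\textit{Contributions:} First, we prove a determinantal strengthening of the AW bound for summands of any rank (Theorem~\ref{thm:count}). It controls all exponential moments of the number of violating eigenvalues, it is asymptotically attained, and its first-order term already implies the main theorem of \cite{CB24}. Second, for rank-one summands, which is the case of scalar sensors, we show that the multinomial distribution is the exact worst case for a large class of functions of the whole spectrum (Theorem~\ref{thm:joint}). The tool is a multivariate Golden--Thompson inequality for rank-one updates. Third, we apply both theorems to the Kalman filter. For a single violation, Theorem~\ref{thm:count} returns the known AW bound; what is new is the joint control of several eigenvalues.

\section{Preliminaries}

\subsection{Notation}

All matrices are real. For a symmetric $d\times d$ matrix $M$, the vector $\lambda(M)$ lists its eigenvalues in decreasing order. We write $\preceq$ for the semi-definite order, $e_j$ for the coordinate vectors, $\R_+^d$ for the closed nonnegative orthant, and $[n]=\{1,\dots,n\}$. Logarithms are natural, and
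\[
\kl(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\]

\subsection{Statistical Properties}
\label{sec:stat}

Let $\bZ_1,\dots,\bZ_\gamma$ be independent copies of a finitely supported p.s.d. matrix $\bZ$ with mean $\bar Z$. As in \cite{CB24}, we assume
\begin{equation}
\label{eq:rho}
\bZ\preceq\rho\,\bar Z\quad\text{almost surely}.
\end{equation}
We take $\bar Z\succ0$; otherwise one restricts to its range and replaces $d$ by its rank. We also take $\rho>1$, since $\rho=1$ forces $\bZ=\bar Z$. Let $m\in[d]$ be an integer such that
\begin{equation}
\label{eq:m}
\tr(\bar Z^{-1}\bZ)\le m\rho\quad\text{almost surely}.
\end{equation}
This is no additional restriction. By \eqref{eq:rho}, it holds whenever $\bZ$ has rank at most $m$, and so it always holds with $m=d$. Define
\[
\bX_i:=\rho^{-1}\bar Z^{-1/2}\bZ_i\bar Z^{-1/2},\quad
\bY:=\textstyle\sum_{i\in[\gamma]}\bX_i,\quad \mu:=\gamma/\rho.
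\]
Then $0\preceq\bX_i\preceq I$, $\tr\bX_i\le m$, and $\E[\bX_i]=I/\rho$.

\subsection{Sampling Policy and Kalman Filtering}
\label{sec:kalman}

The state evolves as $x_{(t+1)}=Ax_{(t)}+w_{(t)}$, where the white Gaussian noise $w_{(t)}$ has covariance $Q\succ0$. Candidate sensor $j$ reports $c_j^Tx_{(t)}$ plus independent Gaussian noise of variance $\sigma_j^2>0$. A selection $\mathcal S$ consists of $\gamma$ independent draws from a distribution $p$ on the candidates. Thus $\bZ=\sigma_j^{-2}c_jc_j^T$ with probability $p_j$, and $m=1$. If the candidates span $\R^d$, a D-optimal choice of $p$ gives $\rho=d$ \cite{KW}.

When discussing the filter we assume, as in \cite{CB24}, that every selection gives a detectable system. The steady-state filtered and predicted covariances then satisfy
\begin{equation}
\label{eq:riccati}
P_{\mathcal S}^{-1}=\Sigma_{\mathcal S}^{-1}+\textstyle\sum_i\bZ_i,\qquad
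\Sigma_{\mathcal S}=AP_{\mathcal S}A^T+Q.
\end{equation}

\subsection{Problem Statement}

For $\epsilon>0$, let $N_-$ count the eigenvalues of $\bY$ below $(1-\epsilon)\mu$, and let $N_+$ count those above $(1+\epsilon)\mu$. Then $N_-=0$ and $N_+=0$ are, respectively, the events
\begin{equation}
\label{eq:events}
(1-\epsilon)\gamma\bar Z\preceq\textstyle\sum_i\bZ_i,\qquad
\sum_i\bZ_i\preceq(1+\epsilon)\gamma\bar Z.
\end{equation}
More generally, $N_\pm<k$ says that the corresponding inequality holds after a correction of rank less than $k$. We seek the tail behavior of $N_\pm$ and, more broadly, the worst case for the joint law of $\lambda(\bY)$.

Throughout, we put $a_\pm:=(1\pm\epsilon)/\rho$ and
\[
q_\pm:=\exp\{-\gamma\kl(a_\pm\|1/\rho)\}.
\]
If $a_\pm\notin(0,1)$, then $N_\pm=0$ surely, and we exclude this trivial case. A statement about $(N,q)$ applies to both $(N_-,q_-)$ and $(N_+,q_+)$.

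\section{Main Results}

\subsection{Matrix Concentration Inequalities}

We begin with the result to be improved, written in terms of the relative deviation $\epsilon$.

\begin{lemma}[{\cite[Thm.~1]{CB24}}]
\label{lem:CB}
Let $\zeta\in[0,1]$, $r:=1-\zeta^2/\rho$, and $0<\epsilon\le2r$. Under \eqref{eq:rho},
\[
\PP[N_\pm\ge1]\le d\exp\{-\gamma\epsilon^2/(4r\rho)\}.
\]
\end{lemma}

Our first theorem applies to every random matrix covered by Lemma~\ref{lem:CB}. Both theorems are proved in the Appendix.

\begin{theorem}
\label{thm:count}
Assume \eqref{eq:rho} and \eqref{eq:m}. For all $\theta\in\R$ and $z\ge0$,
\begin{equation}
\label{eq:det}
\E\big[\det(I+ze^{\theta\bY})^{1/m}\big]\le\big(1+z\,M(\theta)^\gamma\big)^{d/m},
\end{equation}
where $M(\theta):=1+(e^\theta-1)/\rho$. Consequently,
\begin{equation}
\label{eq:mgf}
\E[e^{tN/m}]\le(1-q+qe^t)^{d/m}\quad\text{for all }t\ge0.
\end{equation}
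In particular, $\E[N]\le dq$, and for $dq\le k\le d$,
\begin{equation}
\label{eq:tail}
\PP[N\ge k]\le\exp\Big\{-\frac dm\kl\Big(\frac kd\Big\|\,q\Big)\Big\}
\le\Big(\frac{edq}{k}\Big)^{k/m}.
\end{equation}
\end{theorem}

The term of first order in $z$ in \eqref{eq:det} is the AW estimate $\E[\tr e^{\theta\bY}]\le dM(\theta)^\gamma$. The full inequality shows that the eigenvalues satisfy the upper-tail bound of $d/m$ independent groups. The power $1/m$ is modeled on the scalar inequality of Finner \cite{Finner} and on the tail bound for read-$m$ families \cite{GLSS}.

Next, we compare sample complexities. Set
\[
\kappa(\epsilon):=\big(2(\rho-1)+\tfrac23\rho\epsilon\big)/\epsilon^2.
\]

\begin{corollary}
\label{cor:complexity}
Assume \eqref{eq:rho} and \eqref{eq:m}, and let $\delta\in(0,1)$.

(i) Lemma~\ref{lem:CB} holds with $10/3$ in place of $4$.

(ii) For $k\in[d]$, we have $\PP[N\ge k]\le\delta$ whenever
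\begin{equation}
\label{eq:complexity}
\gamma\ge\kappa(\epsilon)\Big(\log\frac{ed}{k}+\frac mk\log\frac1\delta\Big).
\end{equation}

(iii) Let $m=1$, and let $\epsilon_1,\dots,\epsilon_d>0$ satisfy
$\gamma\ge\kappa(\epsilon_k)\big(\log(2ed/k)+k^{-1}\log(1/\delta)\big)$.
With probability at least $1-\delta$, we have $\lambda_k(\bY)\le(1+\epsilon_k)\mu$ for all $k$ simultaneously. The same holds for the bounds $\lambda_{d+1-k}(\bY)\ge(1-\epsilon_k)\mu$.
\end{corollary}

\begin{proof}
The standard inequality
\[
\kl(a\|b)\ge\frac{(a-b)^2}{2b(1-b)+\frac23|a-b|}
\]
gives $q\le e^{-\gamma/\kappa(\epsilon)}$. In (i), we have $\rho-1\le r\rho$ and $\epsilon\le2r$, so $\kappa(\epsilon)\le\frac{10}{3}r\rho/\epsilon^2$. Now use $\PP[N\ge1]\le\E[N]\le dq$. In (ii), we have $edq/k\le\delta^{m/k}$, and \eqref{eq:tail} applies. In (iii), apply (ii) with $\epsilon_k$ and $2^{-k}\delta$, and sum over $k$.
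\end{proof}

Thus the factor $\log(d/\delta)$ of \cite{CB24} is paid only by the outermost eigenvalues. For scalar sensors with $\rho=d$, a sample of size $O(d\epsilon^{-2}\log(2/\alpha))$ leaves at most $\alpha d$ violating directions with probability at least $1-e^{-\alpha d}$, for any $\alpha,\epsilon\in(0,1)$. The first-moment bound needs a sample size quadratic in $d$ to give this guarantee for fixed $\alpha$ and $\epsilon$.

The next example shows that the dependence on $m$ cannot be improved.

\begin{proposition}
\label{prop:sharp}
Let $d=m\ell$, and split the coordinates into $\ell$ blocks of size $m$. Let $\bZ$ be the projection onto a given block with probability $1/\rho$ for each block, and zero otherwise. Fix $\mu>0$ and $\epsilon\in(0,1)$, and let $\gamma\to\infty$ with $\rho=\gamma/\mu$. Then the two sides of \eqref{eq:det} have the same limit. Moreover, $N/m$ converges in law to $\mathrm{Bin}(\ell,\beta)$, where $\beta$ is the corresponding tail probability of a Poisson variable with mean $\mu$.
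\end{proposition}

\begin{proof}
Conditions \eqref{eq:rho} and \eqref{eq:m} hold, and the eigenvalues of $\bY$ are the $\ell$ block counts, each repeated $m$ times. With $u=e^\theta-1$, the left side of \eqref{eq:det} equals $\sum_i\binom\ell i z^i(1+iu/\rho)^\gamma$. Both sides therefore tend to $(1+ze^{\mu u})^\ell$. The block counts converge jointly to independent Poisson variables, which gives the second claim.
\end{proof}

In this limit, $\PP[N\ge k]\ge(\ell+1)^{-1}\exp\{-\frac dm\kl(\frac kd\|\beta)\}$ for every multiple $k\le d$ of $m$, by the usual lower bound on a binomial probability. This has the form of \eqref{eq:tail}, and $\log\beta/\log q\to1$ as $\mu\to\infty$ by Cram\'er's theorem.

When $m=1$, we can identify the worst case exactly, for every finite $\gamma$ and for many more functions.

\begin{definition}
\label{def:F}
Let $\mathcal F$ be the class of functions $F$ that are twice continuously differentiable on a neighborhood of $\R_+^d$ and have the following properties on $\R_+^d$:

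(a) $F$ is convex and invariant under permutations of the coordinates;

(b) for $j\ne k$, the function $(\partial_j-\partial_k)^2F$ is convex on every segment parallel to $e_j-e_k$.
\end{definition}

For smooth $F$, condition (b) reads $(\partial_j-\partial_k)^4F\ge0$. It is a multivariate version of a condition used in the scalar comparison inequalities of Eaton and Pinelis \cite{Eaton,Pinelis}.

If $m=1$, taking expectations in \eqref{eq:m} gives $d\le\rho$. Throw $\gamma$ balls independently. Each lands in bin $j\in[d]$ with probability $1/\rho$ and is discarded with probability $1-d/\rho$. Let $\bn\in\R_+^d$ be the vector of bin loads.

\begin{theorem}
\label{thm:joint}
Assume \eqref{eq:m} with $m=1$. For every $F\in\mathcal F$ and every deterministic $B\succeq0$,
\begin{equation}
\label{eq:joint}
\E\big[F(\lambda(B+\bY))\big]\le\E\big[F(\lambda(B)+\bn)\big].
\end{equation}
Equality holds for all $F$ if $B$ is diagonal and $\bZ$ equals $e_je_j^T$ with probability $1/\rho$ for each $j$, and zero otherwise.
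\end{theorem}

Condition (b) cannot be dropped. Let $d=\rho=\gamma=2$, and let $\bZ$ project onto one of three equiangular lines, chosen uniformly. Then $\E[\lambda_1(\bY)]=5/3$, whereas $\E[\max_j\bn_j]=3/2$. The violation persists for smooth, symmetric, convex approximations of the maximum.

For $F(x)=\sum_jf(x_j)$, inequality \eqref{eq:joint} also follows from \cite{KM}. The next corollary uses functions that are not of this form.

\begin{corollary}
\label{cor:joint}
Assume \eqref{eq:m} with $m=1$.

(i) Let $w\in\R^d$ have $K$ distinct rearrangements, and let $\psi\in C^2(\R)$ be nonnegative with $\psi$ and $\psi''$ convex. Then
\[
\E[\psi(w^T\lambda(\bY))]\le K\,\E[\psi(w^T\bn)].
\]
In particular, $\PP[N\ge k]\le\binom dkq^k$ for all $k\in[d]$.

(ii) Let $f$ be $C^4$ on a neighborhood of $[0,\infty)$, with $f''\ge0$ and $f^{(4)}\ge0$. For $B\succeq0$ and $b=\lambda(B)$,
\[
\E\big[e^{\tr f(B+\bY)}\big]\le\E\big[e^{\sum_jf(b_j+\bn_j)}\big].
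\]
If $f$ is monotone, the right side is at most $\prod_j\E[e^{f(b_j+\xi)}]$, where $\xi\sim\mathrm{Bin}(\gamma,1/\rho)$.

(iii) If $\rho=d$ and $0\le t<1$, then
\[
\E\big[\exp\{t\tr(\bY\log(\bY/\mu))\}\big]\le(1-t)^{-(d-1)}.
\]
\end{corollary}

\begin{proof}
(i) The function $F(x)=\sum_{w'}\psi(w'^Tx)$, summed over the rearrangements of $w$, belongs to $\mathcal F$ and dominates $\psi(w^Tx)$. Exchangeability of $\bn$ gives the first claim.

For the second, let $a=a_\pm$ and choose $\theta$ as in \eqref{eq:theta} below. Take $\psi=\exp$. Let $w$ equal $\theta$ on the first $k$ coordinates for $N_+$, or on the last $k$ coordinates for $N_-$, and zero elsewhere. If $N\ge k$, then $w^T\lambda(\bY)\ge k\theta\gamma a$. By Bernoulli's inequality,
\[
\E[e^{w^T\bn}]=(1+k(e^\theta-1)/\rho)^\gamma\le M(\theta)^{k\gamma}.
\]
Markov's inequality gives the claim.

(ii) The function $F(x)=\exp\sum_jf(x_j)$ is symmetric and convex. Along a segment parallel to $e_j-e_k$, it is a positive multiple of $e^{g(t)}$, where $g(t)=f(c+t)+f(c-t)$ for some $c$. We have $g'',g^{(4)}\ge0$. The functions $g'$ and $g'''$ are odd and nondecreasing, so $g'g'''\ge0$. Hence
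\[
e^{-g}(e^g)^{(4)}=g^{(4)}+4g'g'''+3g''^2+6g'^2g''+g'^4\ge0,
\]
and $F\in\mathcal F$. The product bound follows from the negative association of the multinomial distribution \cite{JP}.

(iii) Apply (ii) to $f(x)=t(x+\eta)\log((x+\eta)/\mu)$ and let $\eta\downarrow0$. Then use Agrawal's theorem \cite{Agrawal}: for a multinomial vector with $d$ cells, $\E\exp\{t\sum_j\bn_j\log(\bn_j/\E\bn_j)\}\le(1-t)^{-(d-1)}$.
\end{proof}

Part (iii) shows that the matrix relative entropy concentrates with the $d-1$ degrees of freedom of a multinomial vector, although $\bY$ has order $d^2$ entries.

\subsection{Sensor Selection for State Estimation}

We return to the model of Section~\ref{sec:kalman}. Let $\Gamma\succeq0$ be a deterministic matrix with $\Sigma_{\mathcal S}^{-1}\succeq\Gamma$ for every selection. The choice $\Gamma=0$ is always valid. If $A$ is Schur stable, one may take $\Gamma=\Sigma_\infty^{-1}$, where $\Sigma_\infty=A\Sigma_\infty A^T+Q$. This follows by iterating $\Sigma_{\mathcal S}\preceq A\Sigma_{\mathcal S}A^T+Q$.

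\begin{corollary}
\label{cor:kalman}
(i) Let $\epsilon\in(0,1)$ and $k\in[d]$. With probability at least $1-\binom dkq_-^k$, there is a p.s.d. matrix $\Delta$ of rank less than $k$ such that
\[
P_{\mathcal S}\preceq\big(\Gamma+(1-\epsilon)\gamma\bar Z\big)^{-1}+\Delta.
\]
(ii) Suppose $\Gamma\succ0$. Let $b=\lambda(B)$ for $B=\rho^{-1}\bar Z^{-1/2}\Gamma\bar Z^{-1/2}$, and let $\xi\sim\mathrm{Bin}(\gamma,1/\rho)$. For every $\gamma$ and $t\ge0$,
\begin{align*}
\E\big[e^{t\rho\tr(\bar ZP_{\mathcal S})}\big]&\le\textstyle\prod_j\E\big[e^{t/(b_j+\xi)}\big],\\
\E\big[\det(\rho\bar ZP_{\mathcal S})^t\big]&\le\textstyle\prod_j\E\big[(b_j+\xi)^{-t}\big].
\end{align*}
\end{corollary}

\begin{proof}
(i) If $N_-<k$, there is $\Delta_0\succeq0$ of rank less than $k$ with $\sum_i\bZ_i+\Delta_0\succeq(1-\epsilon)\gamma\bar Z$. By \eqref{eq:riccati},
\[
P_{\mathcal S}^{-1}+\Delta_0\succeq\Gamma+(1-\epsilon)\gamma\bar Z.
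\]
Take $\Delta=P_{\mathcal S}-(P_{\mathcal S}^{-1}+\Delta_0)^{-1}\succeq0$. It equals $P_{\mathcal S}\Delta_0(P_{\mathcal S}^{-1}+\Delta_0)^{-1}$, so its rank is less than $k$. The probability bound is Corollary~\ref{cor:joint}(i).

(ii) By \eqref{eq:riccati}, $\rho\bar Z^{1/2}P_{\mathcal S}\bar Z^{1/2}\preceq(B+\bY)^{-1}$. Apply Corollary~\ref{cor:joint}(ii) to the matrix $B-b_dI$, first with $f(x)=t/(b_d+x)$ and then with $f(x)=-t\log(b_d+x)$.
\end{proof}

Part (ii) reduces tail bounds for the weighted mean squared error, and for the volume of the confidence ellipsoid, to one-dimensional binomial sums. It imposes no minimum number of sensors.

\section{Numerics}

We evaluate the bounds for scalar sensors with $d=\rho=1000$, $\gamma=30{,}000$, and $\epsilon=1/2$. Here $\gamma\kl(a_-\|1/\rho)\approx4.6065$, so $q_-<0.01$. Lemma~\ref{lem:CB} with its best choice $\zeta=1$ bounds the failure probability by about $153$, and the AW inequality by about $10$. Both are void. The following upper bounds on $\PP[N_-\ge k]$ are computed with $q=0.01$ and hold for every pool with these parameters.

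\begin{center}
\begin{tabular}{c|c|c}
$k$ & first moment, $dq/k$ & Theorem~\ref{thm:count}\\ \hline
25 & $0.40$ & $3.3\times10^{-4}$\\
50 & $0.20$ & $1.2\times10^{-18}$\\
100 & $0.10$ & $1.8\times10^{-63}$
\end{tabular}
\end{center}

To certify the row $k=50$ at level $10^{-17}$, the first-moment bound would need more than $270{,}000$ sensors.

\section{Conclusion}

We strengthened the matrix CI of \cite{CB24} to a bound on the number of violating eigenvalues, with the optimal dependence on the rank of the summands. For scalar sensors, we showed that coordinate sampling is the exact worst case over the class $\mathcal F$. We do not know whether Theorem~\ref{thm:joint} has an exact analogue for $1<m<d$.

\begin{thebibliography}{99}
\bibitem{CB23} C. I. Calle and S. D. Bopardikar, ``A concentration-based approach for optimizing the estimation performance in stochastic sensor selection,'' arXiv:2303.07903, 2023.
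\bibitem{CB24} C. I. Calle and S. D. Bopardikar, ``Matrix concentration inequalities for sensor selection,'' arXiv:2403.06032, 2024.
\bibitem{AW} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Tropp12} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{GT} A. Gittens and J. A. Tropp, ``Tail bounds for all eigenvalues of a sum of random matrices,'' arXiv:1104.4513, 2011.
\bibitem{Bousquet} O. Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math.}, vol.~334, 2002.
\bibitem{BvH} T. Brailovskaya and R. van Handel, ``Universality and sharp matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol.~34, 2024.
\bibitem{Tropp26} J. A. Tropp, ``Comparison theorems for the extreme eigenvalues of a random symmetric matrix,'' arXiv:2603.04365, 2026.
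\bibitem{AS} E. Akbas and S. Sra, ``Boolean small-ball inequalities for discrepancy theory,'' arXiv:2609.20785, 2026.
\bibitem{KM} R. Kumar and R. Meka, ``A non-commutative binomial theorem, extensions, and applications,'' arXiv:2611.33774, 2026.
\bibitem{KW} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{Finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, 1992.
\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Structures Algorithms}, vol.~47, 2015.
\bibitem{Eaton} M. L. Eaton, ``A note on symmetric Bernoulli random variables,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{Pinelis} I. Pinelis, ``Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition,'' \emph{Ann. Statist.}, vol.~22, 1994.
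\bibitem{JP} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, 1983.
\bibitem{Agrawal} R. Agrawal, ``Finite-sample concentration of the multinomial in relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}

\appendix

We use three standard facts; see \cite[Chs.~II, III, IX]{Bhatia}.

\emph{Fact 1 (Ky Fan).} For a finitely supported random symmetric matrix $W$, the vector $\lambda(\E[W])$ is majorized by $\E[\lambda(W)]$.

\emph{Fact 2.} A symmetric convex function $F$ is nondecreasing in the majorization order. By Fact~1, the map $W\mapsto F(\lambda(W))$ is therefore convex.

\emph{Fact 3.} For symmetric $H,K$ and $z\ge0$,
\[
\det(I+ze^{H+K})\le\det(I+ze^{H/2}e^Ke^{H/2}).
\]
Indeed, the coefficient of $z^j$ on each side is a trace on the $j$th exterior power. The two coefficients are compared by the Golden--Thompson inequality on that space.

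We first reduce to projections. Let $\bX$ be a copy of $\bX_1$.

\begin{lemma}
\label{lem:proj}
There is a finitely supported random orthogonal projection $\Pi$ of rank at most $m$ such that $\E[\Pi]=I/\rho$ and $\E[\Phi(\bX)]\le\E[\Phi(\Pi)]$ for every convex function $\Phi$ on the p.s.d. cone.
\end{lemma}

\begin{proof}
The eigenvalues of $\bX$ lie in the polytope $\{x\in[0,1]^d:\sum_jx_j\le m\}$. Since $m$ is an integer, its vertices are the $0$--$1$ vectors with at most $m$ ones. Each realization of $\bX$ is therefore a convex combination of projections of rank at most $m$. Given $\bX$, draw $\Pi$ according to these weights. Then $\E[\Pi\mid\bX]=\bX$, and Jensen's inequality applies.
\end{proof}

The next lemma is the source of the exponent $1/m$. For $m=d$ it follows from the concavity of $\det^{1/d}$.

\begin{lemma}
\label{lem:rank}
Let $W\succ-I$ be a finitely supported random symmetric matrix of rank at most $m$. Suppose that either $W\succeq0$ surely or $W\preceq0$ surely. Then
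\[
\E[\det(I+W)^{1/m}]\le\det(I+\E[W])^{1/m}.
\]
\end{lemma}

\begin{proof}
The nonzero entries of $\lambda(W)$ lie in a fixed set $J$ of $m$ positions: the first $m$ in one case and the last $m$ in the other. Put $\nu=\E[\lambda(W)]$, which vanishes outside $J$. The geometric mean of $m$ variables is concave, so
\[
\E\prod_{j\in J}(1+\lambda_j(W))^{1/m}\le\prod_{j\in J}(1+\nu_j)^{1/m}=\prod_{j\in[d]}(1+\nu_j)^{1/m}.
\]
By Fact~1, $\nu$ majorizes $\lambda(\E[W])$. Fact~2, applied to $-\sum_j\log(1+x_j)$, gives $\prod_j(1+\nu_j)\le\det(I+\E[W])$.
\end{proof}

Next is the multivariate Golden--Thompson inequality. For $F(x)=\sum_jf(x_j)$, it is the rank-one case of \cite[Thm.~9]{KM}.

\begin{lemma}
\label{lem:GT}
Let $F\in\mathcal F$, $b\in\R_+^d$, and let $v$ be a unit vector. Then
\[
F\big(\lambda(\operatorname{diag}(b)+vv^T)\big)\le\textstyle\sum_jv_j^2\,F(b+e_j).
\]
\end{lemma}

\begin{proof}
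By continuity, we may assume that the $b_j$ are distinct and that all $v_j\neq0$. Then $B_s:=\operatorname{diag}(b)+svv^T$ has simple eigenvalues for every $s\in[0,1]$. Otherwise, some eigenvector of $B_s$ would be orthogonal to $v$. It would be an eigenvector of $\operatorname{diag}(b)$, hence a multiple of some $e_j$, contradicting $v_j\neq0$.

We may thus choose smooth eigenvalues $x_j(s)\ge0$ and orthonormal eigenvectors $u_j(s)$ with $x_j(0)=b_j$ and $u_j(0)=e_j$. Let $w_j=(u_j^Tv)^2$, so that $\sum_jw_j=1$. First-order perturbation theory gives
\[
x_j'=w_j,\qquad u_j'=\sum_{k\ne j}\frac{(u_k^Tv)(v^Tu_j)}{x_j-x_k}\,u_k,
\]
and therefore $w_j'=2\sum_{k\ne j}w_jw_k/(x_j-x_k)$. Define
\[
y^j:=x+(1-s)e_j,\qquad\phi(s):=\textstyle\sum_jw_jF(y^j).
\]
Then $\phi(0)$ is the right side of the claim and $\phi(1)$ is its left side. It suffices to show that $\phi'\le0$.

Write $D_{jk}=\partial_j-\partial_k$. Since $\sum_kw_k=1$,
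\[
\frac{d}{ds}F(y^j)=\sum_kw_k\partial_kF(y^j)-\partial_jF(y^j)=-\sum_{k\ne j}w_kD_{jk}F(y^j).
\]
Collecting the terms of each unordered pair yields $\phi'=\sum_{x_j>x_k}w_jw_kT_{jk}$, where
\[
T_{jk}=2\,\frac{F(y^j)-F(y^k)}{x_j-x_k}-D_{jk}F(y^j)+D_{jk}F(y^k).
\]

Fix a pair with $x_j>x_k$, and put
\[
\tau=\frac{x_j-x_k}{2},\qquad h=\frac{1-s}{2},\qquad c=\frac{x_j+x_k}{2}+h.
\]
For $|t|\le c$, let $G(t)$ be the value of $F$ when coordinates $j$ and $k$ of $x$ are replaced by $c+t$ and $c-t$. The points $y^j$ and $y^k$ correspond to $t=\tau+h$ and $t=\tau-h$, and $\tau+h\le c$. With $H(t):=G(t+h)-G(t-h)$, we obtain
\[
T_{jk}=H(\tau)/\tau-H'(\tau).
\]

By symmetry of $F$, the function $G$ is even, so $H(0)=0$. By Definition~\ref{def:F}(b), the even function $G''$ is convex, and hence nondecreasing on $[0,c]$. For $0\le t\le\tau$ it follows that
\[
H''(t)=G''(t+h)-G''(|t-h|)\ge0.
\]
Thus $H$ is convex on $[0,\tau]$, and $H(\tau)\le\tau H'(\tau)$. This proves $T_{jk}\le0$.
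\end{proof}

\emph{Proof of Theorem~\ref{thm:count}:} Put $\Phi_z(H):=\det(I+ze^H)^{1/m}$. This is a convex function of the symmetric matrix $H$, by Fact~2 applied to $\exp\{m^{-1}\sum_j\log(1+ze^{x_j})\}$. We claim that, for deterministic $H$,
\begin{equation}
\label{eq:step}
\E[\Phi_z(H+\theta\bX)]\le\Phi_{zM(\theta)}(H).
\end{equation}
By Lemma~\ref{lem:proj}, we may replace $\bX$ by $\Pi$. Let $u=e^\theta-1>-1$, so that $e^{\theta\Pi}=I+u\Pi$. Set $C=I+ze^H$ and $R=(ze^HC^{-1})^{1/2}$, which satisfies $0\preceq R\prec I$. Fact~3 gives
\begin{align*}
\det(I+ze^{H+\theta\Pi})&\le\det(C+zu\,e^{H/2}\Pi e^{H/2})\\
&=\det(C)\det(I+uR\Pi R).
\end{align*}
The matrix $W=uR\Pi R$ meets the hypotheses of Lemma~\ref{lem:rank}, and $\E[W]=uR^2/\rho$. Since
\[
\det(C)\det(I+uR^2/\rho)=\det(I+zM(\theta)e^H),
\]
inequality \eqref{eq:step} follows. Applying it conditionally to $\bX_\gamma,\dots,\bX_1$ in turn gives $\E[\Phi_z(\theta\bY)]\le\Phi_{zM(\theta)^\gamma}(0)$, which is \eqref{eq:det}.

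Next, let $a=a_\pm$ and choose
\begin{equation}
\label{eq:theta}
\theta=\log\frac{a(\rho-1)}{1-a},\quad\text{so that}\quad e^{-\theta\gamma a}M(\theta)^\gamma=q.
\end{equation}
The sign of $\theta$ is that of $a-1/\rho$. Take $z=(e^t-1)e^{-\theta\gamma a}$. Every eigenvalue of $\bY$ contributes a factor of at least $1$ to $\det(I+ze^{\theta\bY})$, and every eigenvalue counted by $N$ contributes at least $e^t$. Hence \eqref{eq:det} implies \eqref{eq:mgf}.

Both sides of \eqref{eq:mgf} equal $1$ at $t=0$. Comparing their right derivatives there gives $\E[N]\le dq$. Markov's inequality gives
\[
\PP[N\ge k]\le\inf_{t\ge0}\big(e^{-tk/d}(1-q+qe^t)\big)^{d/m}.
\]
For $\alpha:=k/d\ge q$, the infimum equals $e^{-(d/m)\kl(\alpha\|q)}$. Finally, $(1-\alpha)\log\frac{1-\alpha}{1-q}\ge-\alpha$ implies $\kl(\alpha\|q)\ge\alpha\log(\alpha/(eq))$. This proves \eqref{eq:tail}. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:joint}:} Define the averaging operator
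\[
(\mathcal PF)(x):=\Big(1-\frac d\rho\Big)F(x)+\frac1\rho\sum_jF(x+e_j).
\]
It preserves symmetry. It also preserves smoothness, convexity and condition (b), because these properties are stable under translation by $e_j$ and under nonnegative combinations. Thus $\mathcal P$ maps $\mathcal F$ into itself.

Fix $B\succeq0$, let $b=\lambda(B)$, and work in a corresponding eigenbasis. Since $m=1$, the projection $\Pi$ of Lemma~\ref{lem:proj} is either zero or $vv^T$ for a unit vector $v$. In both cases, by Lemma~\ref{lem:GT},
\[
F(\lambda(B+\Pi))\le(1-\tr\Pi)F(b)+\textstyle\sum_j\Pi_{jj}F(b+e_j).
\]
We have $\E[\Pi_{jj}]=1/\rho$ in every orthonormal basis. Fact~2 and Lemma~\ref{lem:proj} now give
\[
\E[F(\lambda(B+\bX))]\le(\mathcal PF)(\lambda(B)).
\]
Apply this conditionally to $\bX_\gamma,\dots,\bX_1$, with the functions $F,\mathcal PF,\dots,\mathcal P^{\gamma-1}F$. The result is
\[
\E[F(\lambda(B+\bY))]\le(\mathcal P^\gamma F)(\lambda(B))=\E[F(\lambda(B)+\bn)].
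\]
For coordinate sampling, $\bY$ has the law of $\operatorname{diag}(\bn)$. If $B$ is diagonal, equality follows from the symmetry of $F$ and the exchangeability of $\bn$. \hfill$\square$

\end{document}
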